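# A Short Proof of Metric Graph Reconstruction from Noisy Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aanjaneya, Chazal, Chen, Glisse, Guibas and Morozov showed that a metric graph can be recovered, up to homeomorphism, from a space whose small distances are approximately correct. We give a short proof of their theorem, for their algorithm. One decomposition of the graph identifies the vertices, the edges and their incidences together. The proof uses no global estimate of distances, and it allows more noise and shorter edges than the original. We also recover their bound on metric distortion when edges are shortest paths, show that the bound fails for loops, and prove a version that covers them.

**Keywords:** metric graph, reconstruction, Rips-Vietoris graph, correspondence

## 1. INTRODUCTION

### Motivation

Roads, faults and other networks of filaments are often observed only through approximate distances between nearby sample points. Aanjaneya et al. [1] proposed a simple way to recover such a network. Their algorithm counts the clusters in a shell around each point and marks the points where the count is not two. It then thickens the marked set. The clusters of the thickened set become vertices, and the clusters of its complement become edges.

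The proof of correctness is much longer than this description. It combines a global distortion estimate [1, Lemma 1], a two-part theorem on degrees [1, Theorems 3 and 5], and four separate arguments showing that branch clusters and edge clusters neither split nor merge [1, Lemma 3]. Our purpose is to show that most of this is unnecessary.

### Reconstruction Problem

The difficulty is that some labels cannot be predicted. Let $r$ be the scale of the algorithm and $\varepsilon$ the noise. In [1], labels are predicted from the distance to the *vertices*. This leaves undecided zones of width $5r/3+3\varepsilon$, which can exceed the clustering scale $2r$.

We use the distance to the *marked points* instead, wherever these happen to be. The undecided zones then have width only $2\varepsilon$. Removing them cuts the graph into one star for each vertex and one segment for each edge, and the label is constant on each piece. The pieces are long and the gaps are short, so the clusters are the pieces. This last step is the same for stars and segments, and it also gives the incidences. Its only input is one shell computation at the center of a star.

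### Related Work

The closest work is [1], whose proof is the only one of this theorem that we know. All references are to the conference version; we have not compared the journal text. We take three ideas from it, but use none of its results:

- Our Lemma 1 is its shell computation, without the case of points near but not at a vertex.
- Distance to the marked points is used at the end of the proof of its Lemma 3, to connect edge clusters. We base the whole proof on that distance.
- Our Lemma 3, needed only for lengths, counts steps as its Lemma 1 does.

Lecci, Rinaldo and Wasserman [5], Bokor, Turner and Williams [2], and Zhao et al. [7] analyze related shell algorithms. They work with Euclidean samples, under conditions on the embedding. For abstract metric spaces, Majhi [6] and Komendarczyk [4] recover the homotopy type from a Rips-Vietoris complex, and Chazal and Sun [3] obtain Gromov-Hausdorff approximations from Reeb graphs. Neither kind of conclusion determines the homeomorphism type.

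## 2. PRELIMINARIES

*Definition 1.* A *metric graph* $(X,d_X)$ is a finite connected graph with positive edge lengths, viewed as a union of intervals with the shortest path metric. Loops and parallel edges are allowed. So is the circle, regarded as one edge with no vertex.

We write $b$ for the least edge length. Erasing a vertex of degree two leaves the metric space unchanged and does not decrease $b$. We therefore assume that all such vertices have been erased.

*Definition 2* ([1]). A metric space $(Y,d_Y)$ is an *$(\varepsilon,R)$-approximation* of $X$ if some set $C\subset X\times Y$ projects onto both factors and satisfies
$$\min\big(d_X(x,x'),d_Y(y,y')\big)\le R\ \Longrightarrow\ |d_X(x,x')-d_Y(y,y')|\le\varepsilon \tag{1}$$
for all $(x,y),(x',y')\in C$.

For $S\subset Y$, the *Rips-Vietoris graph* $\mathcal R_t(S)$ has vertex set $S$ and joins two points when $d_Y<t$.

## 3. PROBLEM DEFINITION

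We are given a scale $r>0$ and an $(\varepsilon,R)$-approximation $Y$ of an unknown metric graph $X$. We want a metric graph $\hat X$ homeomorphic to $X$, with nearly the same edge lengths. The following is a standing assumption in [1].

$(\star)$ Any two points $y,y'\in Y$ are joined by a finite sequence whose steps have $d_Y$-length at most $R$ and sum to $d_Y(y,y')$.

We do not need $(\star)$ to recover the topology.

## 4. OVERVIEW OF ALGORITHM AND GUARANTEES

**Algorithm 1** (Aanjaneya et al. [1]).

1. For each $y\in Y$, form the shell $S_y=\{y' : r<d_Y(y,y')\le 5r/3\}$. Call $y$ *marked* (a "preliminary branch point" in [1]) unless $\mathcal R_{4r/3}(S_y)$ has exactly two components.
2. The *branch points* $V$ are the points within $2r$ of a marked point. The *edge points* are $E=Y\setminus V$.
3. Give $\hat X$ one vertex for each component of $\mathcal R_{2r}(V)$ and one edge for each component of $\mathcal R_{2r}(E)$. An edge is incident to a vertex when their components contain points less than $2r$ apart. An edge with one incident vertex is a loop, and an edge with none is a circle.
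4. The length of an edge is $4r$ plus the diameter of its component.

**THEOREM 1 (TOPOLOGICAL RECONSTRUCTION).** *If $9\varepsilon/2<r\le\min(R/2,\,b/11)$, then $\hat X$ is homeomorphic to $X$.*

This contains Theorem 1 of [1], which assumes $(\star)$, $b>16r$ and $15\varepsilon/2<r<\min(R/4,\,3(b-2\varepsilon)/5)$.

**THEOREM 2 (METRIC RECONSTRUCTION).** *Assume the inequalities of Theorem 1, and let $X$ have at least one vertex. Consider either of two settings.*

*(i) Condition $(\star)$ holds, every edge of $X$ is a shortest path between its endpoints, and Step 4 measures diameters with $d_Y$. Put $\rho=R$.*

*(ii) Step 4 measures diameters with the path metric of $\mathcal R_{2r}(E)$, weighted by $d_Y$. Put $\rho=2r$.*

*Then some homeomorphism $\phi:X\to\hat X$ satisfies*
$$(1-\kappa)\,d_X(x,x')\le d_{\hat X}(\phi(x),\phi(x'))\le(1+\kappa')\,d_X(x,x')$$
*for all $x,x'\in X$, where*
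$$\kappa=\frac{10r}{3b}+\Big(\frac5b+\frac2\rho\Big)\varepsilon,\qquad \kappa'=\Big(\frac3b+\frac2\rho\Big)\varepsilon .$$

Setting (i) gives Theorem 2 of [1] with the same constants. The condition on edges is absent from that statement, but its proof treats distance along an edge as distance in $X$. Section 5.3 shows that the condition cannot be dropped.

## 5. ANALYSIS AND PROOFS

Choose the unit of length so that $r=9$. The hypotheses become
$$\varepsilon<2,\qquad R\ge18,\qquad b\ge99 .$$
Shells now have radii $9$ and $15$ and are clustered at scale $12$. Steps 2 and 3 work at scale $18$.

Replace each $y\in Y$ by one copy for each pair $(x,y)\in C$, and call $x$ the *position* of that copy. Copies of the same point are at $d_Y$-distance zero, so they get the same label and lie in the same components. The output is therefore unchanged. Now every sample point has one position, and every point of $X$ is the position of a sample point. We apply $d_X$, and other functions on $X$, to sample points through their positions.

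### 5.1 Labeling points as edge or branch

Let $Q\subset X$ be the set of positions of marked points.

**LEMMA 1.** *Every vertex belongs to $Q$, and every point of $Q$ is within $15+\varepsilon$ of a vertex.*

PROOF. Let $p$ have position $x$. Suppose that $x$ is a vertex of degree $k$, or that $x$ is farther than $15+\varepsilon$ from every vertex and $k=2$. No vertex has degree two, so it suffices to show that $\mathcal R_{12}(S_p)$ has $k$ components.

The ball of radius $15+\varepsilon<17$ about $x$ is a star with $k$ arms. Distances along this star equal distances in $X$, because a shortcut would create a cycle of length less than $68<b$.

By (1), the points of $S_p$ lie on the arms, at distances strictly between $7$ and $17$ from $x$. Two on the same arm have $d_X<10$, hence $d_Y<12$. Two on different arms have $d_X>14$, hence $d_Y>12$. Each arm carries a point of $S_p$, namely any sample point positioned on it at distance $12$ from $x$. So $\mathcal R_{12}(S_p)$ is a disjoint union of $k$ cliques. □

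**LEMMA 2.** *Suppose that $X$ has a vertex. One can remove two open intervals of length $4$ from each edge so that what remains consists of*

- *a star about each vertex, with arms of length at least $16$, carrying only branch points;*
- *a segment inside each edge, of length at least $25$, carrying only edge points.*

PROOF. Put $f=d_X(\cdot,Q)$. By (1) and Step 2,
$$f(p)<18-\varepsilon\ \Rightarrow\ p\in V,\qquad f(p)>18+\varepsilon\ \Rightarrow\ p\in E. \tag{2}$$

Parametrize an edge by $[0,\ell]$, and let $a=\sup\,(Q\cap[0,\ell/2])$ and $c=\inf\,(Q\cap[\ell/2,\ell])$. By Lemma 1,
$$a\le15+\varepsilon,\qquad c\ge\ell-15-\varepsilon, \tag{3}$$
so $c-a>65$. Since $f$ vanishes at $0,a,c,\ell$, it is less than $17/2$ on $[0,a]\cup[c,\ell]$. Since $(a,c)$ misses $Q$, we have
$$f(t)=\min(t-a,\ c-t)\qquad\text{for } t\in[a,c]. \tag{4}$$

Remove the set where $16<f<20$. On this edge it consists of $(a+16,\,a+20)$ and $(c-20,\,c-16)$. This leaves stars on which $f\le16$ and segments on which $f\ge20$, of the stated sizes. Their labels follow from (2). □

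### 5.2 Reconstructing the graph structure

PROOF OF THEOREM 1. Suppose that $X$ has a vertex. Call the stars and segments of Lemma 2 *pieces*, and the removed intervals *gaps*. Each gap joins a star to a segment, so it borders one piece of each label.

Assign each sample point to the piece containing its position. If the position is in a gap, assign the point to the bordering piece with the same label as the point. Let $Y_A$ be the set of points assigned to the piece $A$. We make two claims.

*(a) $\mathcal R_{18}(Y_A)$ is connected.* The piece $A$ is path connected, all sample points positioned in $A$ belong to $Y_A$, and every point of $Y_A$ is within $4$ of $A$. So any two points of $Y_A$ are joined in $Y_A$ by steps with $d_X\le4$, hence $d_Y<6$.

*(b) For $A\ne B$, some $p\in Y_A$ and $q\in Y_B$ have $d_Y(p,q)<18$ if and only if $A$ and $B$ border a common gap.* If they do, take $p$ and $q$ at the two ends of that gap. If they do not, a shortest path from any $p\in Y_A$ to any $q\in Y_B$ crosses a third piece from one gap to another. By Lemma 2, $d_X(p,q)\ge25$, hence $d_Y(p,q)>18$.

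Distinct pieces with the same label never border a common gap. By (a) and (b), the components of $\mathcal R_{18}(V)$ are therefore the sets $Y_A$ for the stars, and those of $\mathcal R_{18}(E)$ are the sets $Y_A$ for the segments. The star of $v$ and the segment of $e$ border a common gap exactly when $v$ is an endpoint of $e$. By (b), Step 3 reproduces the incidences of $X$, so $\hat X$ and $X$ are isomorphic graphs.

If $X$ is a circle, Lemma 1 shows that no point is marked. Then $E=Y$, and (a) applies with $A=X$. The output is one edge with no vertex, that is, a circle. □

### 5.3 Reconstructing the metric

Fix an edge $e=[0,\ell]$, and let $K$ be its component of $\mathcal R_{18}(E)$. By Section 5.2, $K$ consists of the edge points positioned on $e$. Let $\delta$ be the distance used in Step 4.

**LEMMA 3.** *In either setting of Theorem 2, if $p,q\in K$ are at distance $u$ along $e$, then $|\delta(p,q)-u|\le(2u/\rho+1)\varepsilon$.*

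PROOF. In setting (i), a *chain* is a sequence in $Y$ with steps $d_Y\le\rho$. In setting (ii), it is a sequence in $K$ with steps $d_Y<\rho$. In both, $\delta(p,q)$ is the infimum of the $d_Y$-lengths of chains from $p$ to $q$. In (i) this follows from $(\star)$.

For the upper bound, divide the interval from $p$ to $q$ into $n=\lfloor2u/\rho\rfloor+1$ equal parts. Each is shorter than $\rho/2$. If $n\ge2$, each has length at least $\rho/4>4$, so the division points lie in the segment of $e$. By (1), sample points at these positions form a chain from $p$ to $q$ of length at most $u+n\varepsilon$.

For the lower bound, we need only consider a chain of length $L\le u$. Merge two consecutive steps whenever their lengths sum to less than $\rho$. This gives a chain of length at most $L$ with $n\le2u/\rho+1$ steps.

The $d_X$-lengths of these steps sum to at least $u$. In (i), this holds because $d_X(p,q)=u$. In (ii), each step has $d_X<20$ and both its ends are farther than $16$ from every vertex, so its $d_X$-length is measured along $e$. Now (1) gives $u\le L+n\varepsilon$. □

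PROOF OF THEOREM 2. By (2) and Lemma 1, the positions of $K$ lie in $[18-\varepsilon,\ \ell-18+\varepsilon]$. By (2), (3) and (4), they include all of $(33+2\varepsilon,\ \ell-33-2\varepsilon)$. The supremum of $u$ over pairs in $K$ is thus between $\ell-66-4\varepsilon$ and $\ell-36+2\varepsilon$. By Lemma 3, the assigned length $\hat\ell=36+\operatorname{diam}_\delta K$ satisfies
$$\ell-30-5\varepsilon-\frac{2\ell\varepsilon}{\rho}\ \le\ \hat\ell\ \le\ \ell+3\varepsilon+\frac{2\ell\varepsilon}{\rho}.$$
Since $30=10r/3$ and $\ell\ge b$, we get $1-\kappa\le\hat\ell/\ell\le1+\kappa'$.

Let $\phi$ map each edge of $X$ linearly onto the corresponding edge of $\hat X$. It multiplies the length of every path by a factor in $[1-\kappa,\,1+\kappa']$, and so it does the same to distances. □

*Remark.* Theorem 2 of [1] is false for general metric graphs, with either meaning of diameter.

First suppose that diameters are measured with $d_Y$. Let $Y=X$ consist of two loops of length $100r$ at one vertex, with $\varepsilon=r/100$ and $R=100r$. The hypotheses of [1] hold, and $\kappa<0.04$. Each edge component lies in one loop, so its diameter is at most $50r$. Then $\hat X$ has diameter at most $54r$, while $X$ has diameter $100r$. This violates the lower bound.

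Now suppose that diameters are measured as in (ii), but that we keep $\rho=R$. Let $Y=X$ be an interval of length $\ell$, with $d_Y=d_X+\varepsilon$ for distinct points, $\varepsilon=r/100$ and $R=2\ell$. Every step in $\mathcal R_{2r}(E)$ advances less than $2r$ and costs an extra $\varepsilon$. Hence $\hat\ell\ge(\ell-9r)\big(1+\varepsilon/(2r)\big)$. For large $\ell$ this exceeds $(1+\kappa')\ell=\ell+4\varepsilon$.

## 6. CONCLUSION AND FUTURE WORK

The topological guarantee of [1] follows from one shell computation and one decomposition of the graph, obtained by measuring distance from the marked points. The constant $9/2$ is what the shell computation requires. We have not determined the best constants for this algorithm. It would also be useful to find an equally simple length rule that achieves the bounds of setting (i) for loops and for other edges that are not shortest paths.
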